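# The Optimal Envy Bounds for Fractionally Pareto Efficient Allocation of Indivisible Mixed Manna

Claude

*Autonomous unpublished manuscript*

## Abstract

For indivisible mixed manna with additive valuations, envy-freeness up to one item (EF1) cannot always be achieved together with fractional Pareto efficiency (fPO). Barman and Verma proved that fPO is compatible with a relaxation, introspective envy-freeness up to one item (IEF1). Later work obtained fPO together with a strengthening of IEF1, called IXEF1, and separately with envy-freeness up to one good and one chore (EF[1,1]).

This work determines all guarantees of this kind for additive agents with equal entitlements. We consider every criterion that bounds pairwise envy by a fixed continuous, monotone, positively homogeneous function of boundedly many of the largest goods and chores held by the envious agent, by the envied agent, and by everyone else. We prove that such a criterion is compatible with fPO, for all numbers of agents, if and only if it satisfies an explicit system of linear inequalities.

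The strongest compatible criteria form an infinite family, indexed by functions that we call *gauges*. The two extreme gauges give IXEF1 and EF[1,1]. Every other gauge gives a new existence guarantee that is incomparable with both. Every compatible criterion in the class, including IEF1, is implied by a member of this family.

## 1 Introduction

How much envy must be tolerated in an efficient allocation? Under additive valuations and with divisible items, none is needed, either for goods [Var74] or for mixed manna, where values may have either sign [BMSY17]. With indivisible goods, one item's worth of envy suffices. An allocation that is EF1 and Pareto efficient (PO) always exists [CKM+19], and it can even be chosen fPO, that is, undominated by fractional allocations [BKV18]. Mahara [Mah26] proved the same for indivisible chores.

For indivisible mixed manna, Mackenzie and Suzuki [MS26, Theorem 4.3] gave an additive instance with no EF1 and fPO allocation. Barman and Verma [BV25] showed that an IEF1 and fPO allocation always exists. In an IEF1 allocation, each agent can remove its envy by adding one item to, or deleting one item from, its own bundle. They also obtained fPO with the extrospective variant XEF1, in which the envied bundle is modified instead.

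Further guarantees have followed. Lin, Liu, Tao, and Zhou [LLTZ26] combined fPO with weighted envy-freeness up to one transfer. The strongest guarantees that we know of combine fPO with IXEF1, a name we use for the conjunction of IEF1 and XEF1, and with EF[1,1], which permits one deletion from each of the two compared bundles. Both are recorded by Shah [Sha27, Section 1.4 and Theorem 7], who credits earlier manuscripts of his own and of Cookson et al.

These results treat one relaxation at a time. They do not tell us whether the guarantees can be strengthened or combined, or whether other guarantees are possible. We answer these questions for a class of criteria that contains all of the above, in their unweighted forms.

### 1.1 Our Results

Suppose that agent $i$ compares its bundle with that of agent $j$. Measured in $i$'s values, let

- $g$ be the size of the largest good held by $j$,
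- $c$ be the size of the largest chore held by $i$, and
- $G$ and $C$ be the sizes of the largest good and the largest chore held by third parties.

The criteria above are upper bounds on the envy of $i$ towards $j$.

| Criterion | Bound on envy |
|---|---|
| EF1 | $\max\{g,c\}$ |
| IEF1 | $\max\{g,c,G\}$ |
| XEF1 | $\max\{g,c,C\}$ |
| IXEF1 | $\max\{g,c,\min\{G,C\}\}$ |
| EF[1,1] | $g+c$ |
| Envy-freeness up to one transfer | $2\max\{g,c\}$ |

More generally, an *envy bound* is any continuous, monotone, positively homogeneous function of the $K$ largest goods and chores in each of the three locations, for some fixed $K$ (Definition 1). Our results, all for additive valuations and equal entitlements, are as follows.

- We associate a criterion $\psi$-EF with every *gauge* $\psi$, a function lying between $\max\{x,y\}$ and $x+y$ (Definition 2). For every gauge, a $\psi$-EF and fPO allocation always exists (Theorem 1). For example, for each $\theta\in[0,1]$ there is an fPO allocation in which every envy is at most
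$$H_\theta=\max\bigl\{\,c,\;\; g+(1-\theta)c,\;\; \min\{G,\theta C\}\,\bigr\}. \tag{1}$$
The case $\theta=1$ is IXEF1, which implies the main theorem of [BV25]. The case $\theta=0$ is EF[1,1]. We claim no novelty for these two endpoints.

- **Main Result.** An envy bound can be guaranteed together with fPO in all instances if and only if it is implied by $\psi$-EF for some gauge $\psi$. This holds, in turn, if and only if the bound satisfies an explicit system of linear inequalities (Theorem 8).

- The criteria $\psi$-EF are pairwise incomparable, and none can be tightened within the class (Corollary 11). In this class, IXEF1 is the strongest strengthening of IEF1 that is compatible with fPO. Moreover, for no fixed $K$ can IEF1 and fPO be guaranteed together with envy-freeness up to $K$ items (Corollary 12).

**Significance of $\psi$-EF.** For every gauge, $\psi$-EF is exactly EF1 on instances with only goods or only chores. The gauges differ in how they resolve a conflict specific to mixed manna. Suppose all item values lie in $[-1,1]$. IXEF1 keeps every envy at most $1$, but it permits envy $1$ even between two bundles made of negligible items. EF[1,1] permits almost no envy between such bundles, but it permits envy $2$ elsewhere. The bound $H_\theta$ achieves $\theta$ for such bundles and $2-\theta$ in general, and Theorem 8 shows that this exchange rate is optimal.

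### 1.2 Our Techniques

**Invoking the KKM Theorem with Scores.** Our existence proof follows the plan of [BV25]. We perturb the instance, select welfare weights using the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, and reassign tied items along a forest against a min-max threshold. This plan and the tree augmentation are due to Barman and Verma, and the use of KKM in this setting goes back to [IM25, BHSS25, Mah26].

What changes is the quantity being balanced. We score a bundle by its price minus $\psi(\alpha,\beta)$, where $\alpha$ is the largest price of a good *inside* the bundle and $\beta$ is the largest absolute price of a chore *outside* it. When there are no chores, this is the price up to one good used in [BKV18]. The gauge axioms make the score monotone, and they allow us to convert score comparisons into bounds on envy.

**Envy Cycles and Shortest Paths.** For the converse, we build instances in which pairs of agents compete for large items. A symmetric supply of small goods prevents the loser in a pair from being compensated under fPO. This forces a cycle of large total envy, and hence an inequality that every compatible bound must satisfy. We then recover a gauge from these inequalities as a shortest-path potential. The last step uses the standard duality between cycle inequalities and potentials, familiar in fair division from [HS19].

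### 1.3 Additional Related Work

**Two Agents.** For two additive agents, EF1 and PO allocations of mixed manna exist [ACIW22]. The criterion EF[1,1] was used in [SHS23] for two agents under category constraints.

**Parameterized Relaxations.** Chakraborty, Segal-Halevi, and Suksompong [CSS21] introduced the family WEF$(x,y)$ for unequal entitlements. The one-transfer guarantee of [LLTZ26] is shown there to be best possible within that family. This is the closest earlier tightness result known to us.

**Computation.** Finding an EF1 and fPO allocation of chores is PPAD-complete [Sha27, Theorem 1]. Hence, finding a $\psi$-EF and fPO allocation is PPAD-hard for every gauge. Our results concern existence.

## 2 Preliminaries

**Fair Division Instance.** An instance consists of $n\ge2$ agents, $m$ indivisible items, and values $v_i(t)\in\mathbb R$ for $i\in[n]$ and $t\in[m]$. Valuations are additive: $v_i(S)=\sum_{t\in S}v_i(t)$.

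**Allocation.** An allocation $\mathcal A=(A_1,\dots,A_n)$ is a partition of the items into possibly empty bundles. The envy of $i$ towards $j$ is $e_{ij}=v_i(A_j)-v_i(A_i)$.

**Fairness.** Fix an integer $K\ge1$, an allocation, and agents $i\ne j$. Let $R=[m]\setminus(A_i\cup A_j)$. For each of the sets $A_i$, $A_j$, and $R$, form two lists: the $K$ largest positive values $v_i(t)$ in the set, and the $K$ largest magnitudes of negative values $v_i(t)$ in the set. Each list is sorted in nonincreasing order and padded with zeros. The six lists form the *profile* $z_{ij}\in\mathbb R_{\ge0}^{6K}$. Four of their leading entries are
$$g=\max_{t\in A_j}v_i(t)^+,\qquad c=\max_{t\in A_i}\,(-v_i(t))^+,\qquad G=\max_{t\in R}v_i(t)^+,\qquad C=\max_{t\in R}\,(-v_i(t))^+ .$$
Here $x^+=\max\{x,0\}$, and an empty maximum is $0$.

**Definition 1 (Envy bound).** An *envy bound* is a nonnegative function $\Phi$ on profiles, for some fixed $K$, that is continuous, nondecreasing in the coordinatewise order, and homogeneous: $\Phi(sz)=s\Phi(z)$ for $s>0$. An allocation is *$\Phi$-fair* if $e_{ij}\le\Phi(z_{ij})$ for all $i\neq j$. The bound is *compatible* if every instance admits a $\Phi$-fair and fPO allocation.

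Every row of the table in Section 1.1 is an envy bound. So is envy-freeness up to $K$ items (EF$K$), whose bound is the sum of the $K$ largest entries among the envied agent's goods and the envious agent's chores. The conjunction of two criteria corresponds to the minimum of their bounds.

The *trace* $\varphi(g,c,G,C)$ of $\Phi$ is its value at the profile that has these four leading entries and zeros elsewhere. By monotonicity, $\Phi(z_{ij})\ge\varphi(g,c,G,C)$.

Note that $\Phi$-fairness implies $\Phi'$-fairness if and only if $\Phi\le\Phi'$ pointwise, where both are viewed with a common $K$. One direction is immediate. For the other, suppose $\Phi(z)>\Phi'(z)$. Take three agents, of whom only agent 1 has nonzero values, and place items so that $z_{12}=z$. Add many items of tiny value so that $e_{13}\le 0$ and $e_{12}=(\Phi(z)+\Phi'(z))/2$. By continuity, this allocation is $\Phi$-fair but not $\Phi'$-fair.

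**Definition 2 (Gauge and $\psi$-EF).** A *gauge* is a function $\psi:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ such that

- (G1) $\psi(sx,sy)=s\,\psi(x,y)$ for all $s>0$;
- (G2) $\psi(x,0)=\psi(0,x)=x$;
- (G3) increasing one argument by $d\ge0$ increases $\psi$ by an amount in $[0,d]$.

An allocation is *$\psi$-EF* if it is $F_\psi$-fair, where
$$F_\psi(g,c,G,C)=\max\Bigl\{\psi(g,c),\ \max_{0\le y\le C}\bigl(G+\psi(g,y)-\psi(G,y)\bigr)\Bigr\}. \tag{2}$$

Every gauge is continuous and satisfies $\max\{x,y\}\le\psi(x,y)\le x+y$. By (G3), the quantity $G-\psi(G,y)$ is nondecreasing in $G$. It follows that $F_\psi$ is an envy bound. Direct substitution gives $F_\psi(g,0,G,0)=g$ and $F_\psi(0,c,0,C)=c$, so $\psi$-EF is EF1 for goods and for chores. It also gives
$$F_\psi(x,y,0,0)=\psi(x,y),\qquad F_\psi(0,0,x,y)=x+y-\psi(x,y). \tag{3}$$

The Euclidean norm is one example of a gauge. Another is $\psi_\theta(x,y)=x+y-\min\{x,\theta y\}$, for $\theta\in[0,1]$. For $\psi_\theta$, the inner maximum in (2) equals $\max\{g,\min\{G,\theta C\}\}$. Hence $F_{\psi_\theta}$ is the bound $H_\theta$ in (1).

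**Efficiency and Prices.** An allocation is *fPO* if no fractional allocation gives every agent at least as much value and some agent strictly more. For weights $w\in\mathbb R^n_{>0}$, define prices $p_t=\max_i w_iv_i(t)$, and let $p(S)=\sum_{t\in S}p_t$. Item $t$ is *tight* for agent $i$ if $w_iv_i(t)=p_t$. An allocation is *supported* by $w$ if every item is tight for its holder. We use the following standard characterization.

**Proposition 1** ([SS22, Lemma 2.3])**.** *An allocation is fPO if and only if it is supported by some $w\in\mathbb R^n_{>0}$.*

## 3 $\psi$-EF and fPO Allocations for Mixed Manna

We begin with the existence guarantee.

**Theorem 1.** *For every gauge $\psi$, every instance with indivisible mixed manna and additive valuations admits an allocation that is $\psi$-EF and fPO.*

**Proof Structure.** Fix a gauge $\psi$ throughout Sections 4 to 6. Section 4 reduces Theorem 1 to an approximate guarantee for non-degenerate instances. Section 5 defines scores and finds weights at which each agent has the highest score in some supported allocation. Section 6 turns these allocations into a single one and bounds its envy.

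## 4 Reduction to Non-Degenerate Instances

Call an item $t$ *null* if $\max_i v_i(t)=0$. An instance is *non-degenerate* if it has no null items and
$$\prod_{\ell=1}^k v_{i_\ell}(t_\ell)\ \ne\ \prod_{\ell=1}^k v_{i_{\ell+1}}(t_\ell) \tag{4}$$
whenever $k\ge2$, the agents $i_1,\dots,i_k$ are distinct, the items $t_1,\dots,t_k$ are distinct, and all the values in (4) are nonzero. Here $i_{k+1}=i_1$.

For $\lambda\in(0,1]$, set
$$\eta=\frac{\lambda}{3n(m+1)},\qquad W=\Bigl\{w\in\mathbb R^n:\ \sum_i w_i=1\ \text{ and }\ w_i\ge\eta\text{ for all }i\Bigr\}.$$
The set $W$ is a simplex that depends only on $n$, $m$, and $\lambda$.

**Theorem 2.** *Consider a non-degenerate instance with all $|v_i(t)|\le1$, and let $\lambda\in(0,1]$. There is an allocation, supported by some $w\in W$, in which $e_{ij}\le F_\psi(g,c,G,C)+\lambda$ for all $i\ne j$.*

*Proof of Theorem 1 from Theorem 2.* Null items can be set aside and, at the end, given to agents who value them at zero. Each is tight for such an agent under any weights, so the allocation remains supported. This step increases no envy and decreases none of $g,c,G,C$, so it also preserves $\psi$-EF. We may therefore assume that there are no null items. By scaling, we may also assume that all $|v_i(t)|\le1/2$.

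Regard the nonzero values as variables. Condition (4) fails only on the zero sets of finitely many nonzero polynomials. Hence, the instance is a limit of non-degenerate instances that have the same sign pattern and values in $[-1,1]$.

Fix $\lambda$ and apply Theorem 2 to each of these instances. Along a subsequence, the allocation is constant and the weights converge to some $w\in W$. By continuity, in the given instance this allocation is supported by $w$ and satisfies $e_{ij}\le F_\psi(g,c,G,C)+\lambda$. Since $w$ is positive, the allocation is fPO.

Finally, let $\lambda$ range over $1,\frac12,\frac13,\dots$. Some allocation is obtained infinitely often, and that allocation is $\psi$-EF and fPO. ∎

## 5 Applying the KKM Theorem to Scores

Fix an instance and a value $\lambda$ as in Theorem 2. Call an item *positive* if some agent values it positively, and *negative* otherwise. Since no item is null, positive items have positive prices and negative items have negative prices, for every $w\in W$.

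For $w\in W$ and $S\subseteq[m]$, define
$$\alpha(S)=\max_{t\in S}\,p_t^+,\qquad \beta(S)=\max_{t\notin S}\,(-p_t)^+,\qquad f(S)=p(S)-\psi\bigl(\alpha(S),\beta(S)\bigr).$$
The *score* of agent $i$ for $S$ is
$$s_i(S)=f(S)+\lambda w_i .$$
For fixed $S$, these quantities are continuous in $w$. The term $\lambda w_i$ serves the same purpose as the auxiliary items of [BV25].

**Lemma 3 (Monotonicity).** *Adding a positive item to $S$, or removing a negative item from $S$, does not decrease $f(S)$.*

*Proof.* Either operation, applied to an item $t$, increases $p(S)$ by $|p_t|$. It increases one of $\alpha(S)$ and $\beta(S)$ by at most $|p_t|$ and leaves the other unchanged. The claim follows from (G3). ∎

We use the KKM theorem in the following form, stated for the simplex $W$.

**Theorem 4** ([KKM29])**.** *Let $W_1,\dots,W_n\subseteq W$ be closed sets. Suppose that every $w\in W$ belongs to $W_i$ for some $i$ with $w_i>\eta$. Then $\bigcap_iW_i\ne\emptyset$.*

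**Lemma 5.** *There is a vector $w^*\in W$ such that each agent has a maximum score in some allocation supported by $w^*$.*

*Proof.* Let $W_i$ be the set of $w\in W$ that support some allocation $\mathcal A$ with $s_i(A_i)\ge s_j(A_j)$ for all $j$. For a fixed allocation, these requirements are weak inequalities between continuous functions of $w$. Thus $W_i$ is a finite union of closed sets, and so it is closed.

For the covering condition, fix $w\in W$ and an allocation $\mathcal A$ supported by $w$. It suffices to show that no agent $b$ with $w_b=\eta$ has a maximum score. Such an agent satisfies
$$s_b(A_b)\le p(A_b)+\lambda\eta=\eta\, v_b(A_b)+\lambda\eta\le(m+1)\eta .$$
Its presence also gives $p_t\ge w_bv_b(t)\ge-\eta$ for every item $t$. Hence, for every $S$, we have $p(S)-\alpha(S)\ge-m\eta$ and $\beta(S)\le\eta$. Since $\psi(x,y)\le x+y$, it follows that $f(S)\ge-(m+1)\eta$. An agent $h$ with $w_h\ge1/n$ therefore has
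$$s_h(A_h)\ge\frac{\lambda}{n}-(m+1)\eta=2(m+1)\eta>s_b(A_b).$$
Theorem 4 now provides $w^*\in\bigcap_iW_i$. ∎

## 6 Tree Augmentation with Scores

In this section, prices, tightness, and scores all refer to the vector $w^*$ of Lemma 5.

### 6.1 Price Graph

Let $\Gamma$ be the bipartite graph that joins each agent to the items that are tight for it.

**Lemma 6.** *The graph $\Gamma$ is a forest.*

*Proof.* On a simple cycle $(i_1,t_1,\dots,i_k,t_k)$, we would have $w^*_{i_\ell}v_{i_\ell}(t_\ell)=w^*_{i_{\ell+1}}v_{i_{\ell+1}}(t_\ell)=p_{t_\ell}\ne0$ for every $\ell$. Multiplying these equalities and cancelling the weights contradicts (4). ∎

### 6.2 Min-Max Allocations

Define the threshold
$$\tau=\min_{\mathcal A\text{ supported by }w^*}\ \max_j\, s_j(A_j).$$
Call agent $i$ *settled* in $\mathcal A$ if $s_i(B)\ge\tau$ for a set $B$ of one of three forms: $A_i$ itself, $A_i$ with one negative item removed, or $A_i$ with one positive item added that is tight for $i$. The next lemma adapts the augmenting tree argument of [BV25] to scores.

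**Lemma 7.** *There is an allocation supported by $w^*$ in which every agent is settled and has score at most $\tau$.*

*Proof.* Let $T_i$ consist of the positive items that are tight for $i$, together with the negative items that are tight for $i$ alone. In any supported allocation, every item in the symmetric difference $A_i\triangle T_i$ is of one of two kinds:

1. a positive item that is tight for $i$ and held by another agent, or
2. a negative item that is held by $i$ and is also tight for another agent.

By Lemma 3, $s_i(T_i)\ge s_i(A_i)$ in every supported allocation. By Lemma 5, agent $i$ has a maximum score in some supported allocation, and that score is at least $\tau$. Hence $s_i(T_i)\ge\tau$.

Start with a supported allocation whose maximum score is $\tau$. Root each component of $\Gamma$ at an agent, and process the agents in order of nondecreasing depth. When processing agent $i$, repeat the following step while $i$ is not settled.

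We have $|A_i\triangle T_i|\ge2$, since otherwise $B=T_i$ would show that $i$ is settled. All items of $A_i\triangle T_i$ are adjacent to $i$, so one of them, say $t$, is a child of $i$. If $t$ is of the first kind, its holder is a child of $t$, and we move $t$ to $i$. If $t$ is of the second kind, it has a child, and we move $t$ from $i$ to that child.

Each step keeps the allocation supported. The new score of $i$ is below $\tau$, because $i$ was not settled before the step. By Lemma 3, the score of the other agent involved does not increase. So all scores remain at most $\tau$.

Each step also decreases $|A_i\triangle T_i|$, so agent $i$ eventually becomes settled. The steps change only the bundles of $i$ and of strictly deeper agents. Therefore, agents processed earlier remain settled. ∎

### 6.3 Proof of Theorem 2

Let $\mathcal A$ be the allocation of Lemma 7, and fix $i\ne j$. Put $u=w_i^*v_i$. In this proof we measure $g,c,G,C$ with respect to $u$. By homogeneity, it suffices to show that
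$$u(A_j)-u(A_i)\le F_\psi(g,c,G,C)+\lambda w_i^*.$$
Recall that $u(t)\le p_t$ for every item $t$, with equality when $t$ is tight for $i$. In particular, $u(A_i)=p(A_i)$.

Write $x=\alpha(A_j)$ and $y=\beta(A_j)$. Then $g\le x$, and
$$u(A_j)\le p(A_j)-(x-g).$$
Indeed, this is immediate if $x=0$. If $x>0$, then an item of price $x$ in $A_j$ has $u$-value at most $g$. By (G3) we also have $\psi(x,y)\le\psi(g,y)+(x-g)$. Together, these inequalities give
$$u(A_j)\le f(A_j)+\psi(g,y). \tag{5}$$

Let $B$ be a set showing that $i$ is settled, and put $d=p(B)-p(A_i)\ge0$. From $s_j(A_j)\le\tau\le s_i(B)$, we get $f(A_j)\le f(B)+\lambda w_i^*$. Substituting into (5) yields
$$u(A_j)-u(A_i)\le E+\lambda w_i^*,\qquad\text{where } E=d-\psi\bigl(\alpha(B),\beta(B)\bigr)+\psi(g,y).$$
It remains to prove that $E\le F_\psi(g,c,G,C)$.

*Case I: $y\le c$.* If $B$ is obtained by adding an item, then $\alpha(B)\ge d$. If it is obtained by removing an item, then $\beta(B)\ge d$. If $B=A_i$, then $d=0$. In all three situations $\psi(\alpha(B),\beta(B))\ge d$. Hence $E\le\psi(g,y)\le\psi(g,c)$.

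*Case II: $y>c$.* Let $t^*\notin A_j$ be an item of price $-y$. It is not in $A_i$, because otherwise $c\ge -u(t^*)=y$. So a third party holds $t^*$, and
$$y\le-u(t^*)\le C.$$
The negative item $t^*$ is not in $B$ either, and thus $\beta(B)\ge y$.

If $B\subseteq A_i$, then $d\le c$. By (G3),
$$E\le c-y+\psi(g,y)\le\psi(g,c).$$
Otherwise, $B=A_i\cup\{t\}$ for a positive item $t\notin A_i$ that is tight for $i$. Then $\alpha(B)\ge d$ and $d=u(t)\le\max\{g,G\}$. Therefore
$$E\le d-\psi(d,y)+\psi(g,y).$$
The right-hand side is nondecreasing in $d$. If $d\le g$, it is at most $g\le\psi(g,c)$. If $d\le G$, it is at most $G-\psi(G,y)+\psi(g,y)$, which is at most $F_\psi(g,c,G,C)$ because $y\le C$.

This proves Theorem 2, and with it Theorem 1. ∎

## 7 Main Result: The Envy Bounds Compatible with fPO

We now show that Theorem 1 accounts for every compatible envy bound.

**Theorem 8.** *Let $\Phi$ be an envy bound in the sense of Definition 1, with trace $\varphi$. The following statements are equivalent.*

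*(a) Every instance with indivisible mixed manna and additive valuations admits a $\Phi$-fair and fPO allocation.*

*(b) We have $\varphi(1,0,0,0)\ge1$, and for all $k\ge0$, $y\ge0$, and $0=x_0\le x_1\le\dots\le x_k$,*
$$\varphi(x_k,y,0,0)+\sum_{\ell=1}^k\varphi(x_{\ell-1},0,x_\ell,y)\ \ge\ y+\sum_{\ell=1}^kx_\ell. \tag{6}$$

*(c) There is a gauge $\psi$ with $\varphi\ge F_\psi$; equivalently, $\psi$-EF implies $\Phi$-fairness.*

Theorem 1 gives (c) ⇒ (a). The next two subsections prove (a) ⇒ (b) and (b) ⇒ (c).

### 7.1 Forcing a Cycle of Envy

**Lemma 9.** *Statement (a) implies statement (b).*

*Proof.* Two agents with one item that both value at $1$ give $\varphi(1,0,0,0)\ge1$. Two agents with one item that both value at $-y$ give (6) for $k=0$.

Now let $k\ge1$. By continuity of $\varphi$, we may assume $y>0$ and $x_1>0$. Put $X=\sum_\ell x_\ell$ and $n=2(k+1)$. Let $\Lambda$ be the value of $\Phi$ at the profile whose entries all equal $X+2y$, and fix
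$$M>n(\Lambda+X+2y).$$
For an integer $N\ge2$, set $\varepsilon=1/N$ and $\delta=M/N^n$. We take $N$ large enough that $2\delta\le X$.

The $n$ agents form pairs $P_0,\dots,P_k$, and we write $P_{k+1}=P_0$. The items are as follows.

- One chore $t_0$ has value $-y$ for the agents of $P_0$ and value $-(1+\varepsilon)y$ for all others.
- For each $\ell\in[k]$, a large good $t_\ell$ has value $x_\ell$ for the agents of $P_\ell$, value $(1-\varepsilon)x_\ell$ for the agents of $P_{\ell+1}$, and value $0$ for all others.
- For each vector $\sigma\in[N]^n$ there is a small good, also denoted $\sigma$. Agent $a$ values it at $\delta(1+\varepsilon\sigma_a/N)$, which lies in $(\delta,(1+\varepsilon)\delta]$.

By (a) and Proposition 1, there is a $\Phi$-fair allocation $\mathcal A$ supported by positive weights $w$. Let $\mu_a$ be $\delta$ times the number of small goods held by agent $a$, so that $\sum_a\mu_a=M$.

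**Claim 1.** *For each $\ell\in\{0,\dots,k\}$, item $t_\ell$ is held by an agent of $P_\ell$.*

*Proof.* All item values have magnitude at most $X+2y$, so every envy is at most $\Lambda$. Some agent $b$ has $\mu_b\ge M/n$. An agent with no small good would envy $b$ by at least $M/n-2y-X>\Lambda$. Hence, every agent $a$ holds a small good $\sigma$. For every agent $b$, this gives
$$w_b\,\delta<w_bv_b(\sigma)\le w_av_a(\sigma)\le(1+\varepsilon)w_a\,\delta .$$
So the ratio of any two weights is less than $1+\varepsilon$.

Take $a\in P_\ell$ and $b\notin P_\ell$. For $\ell\ge1$, we get $w_bv_b(t_\ell)\le(1-\varepsilon)w_bx_\ell<w_ax_\ell$. For $\ell=0$, we get $w_bv_b(t_0)=-(1+\varepsilon)w_by<-w_ay$. In both cases, $t_\ell$ is not tight for $b$. ∎

For $\ell\ge1$, let $r_\ell$ be the holder of $t_\ell$ and let $q_\ell$ be its partner. Let $q_0$ be the holder of $t_0$ and let $r_0$ be its partner. The two agents of $P_\ell$ value $t_\ell$ equally, and the item is tight for its holder. Hence $w_{r_\ell}\ge w_{q_\ell}$ for every $\ell\in\{0,\dots,k\}$. The next claim says that the small goods cannot compensate $q_\ell$.

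**Claim 2.** *For each $\ell\in\{0,\dots,k\}$, we have $\mu_{q_\ell}\le\mu_{r_\ell}+n\varepsilon M$.*

*Proof.* Write $q=q_\ell$ and $r=r_\ell$. For a small good $\sigma$ held by $q$, let $\sigma'$ be obtained from $\sigma$ by exchanging coordinates $q$ and $r$. Then
$$w_rv_r(\sigma')=w_rv_q(\sigma)\ge w_qv_q(\sigma)=p_\sigma,\qquad w_qv_q(\sigma')=w_qv_r(\sigma)\le w_rv_r(\sigma)\le p_\sigma .$$
For every other agent $b$, we have $w_bv_b(\sigma')=w_bv_b(\sigma)\le p_\sigma$. So $\sigma'$ is tight for $r$. Consequently, $\sigma'$ is either held by $r$, or tight for both $r$ and some agent $b\ne r$.

For a given $b$, the equation $w_rv_r(\sigma')=w_bv_b(\sigma')$ determines $\sigma'_b$ from $\sigma'_r$. It therefore holds for at most $N^{n-1}$ small goods. Since $\sigma\mapsto\sigma'$ is injective, we obtain $\mu_q\le\mu_r+nN^{n-1}\delta=\mu_r+n\varepsilon M$. ∎

Consider the envy of $q_\ell$ towards $r_{\ell-1}$ for $\ell\in[k]$, and the envy of $q_0$ towards $r_k$. Every agent values the small goods held by agent $a$ between $\mu_a$ and $\mu_a+\varepsilon M$. By Claim 1,
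$$e_{q_\ell r_{\ell-1}}\ge(1-\varepsilon)x_{\ell-1}+\mu_{r_{\ell-1}}-\mu_{q_\ell}-\varepsilon M,$$
$$e_{q_0r_k}\ge y+(1-\varepsilon)x_k+\mu_{r_k}-\mu_{q_0}-\varepsilon M .$$
Summing these inequalities and applying Claim 2, we get
$$e_{q_0r_k}+\sum_{\ell=1}^ke_{q_\ell r_{\ell-1}}\ \ge\ y+(1-\varepsilon)X-(k+1)(n+1)\varepsilon M. \tag{7}$$

Now let $N\to\infty$ with $M$ fixed. The values of the small goods tend to zero uniformly, so only the large items matter in the limiting profiles.

- The large items with nonzero value for $q_0$ are its own chore $t_0$ and the good $t_k$, which $r_k$ holds. Hence $\Phi(z_{q_0r_k})\to\varphi(x_k,y,0,0)$.
- For $\ell\in[k]$, the large items with nonzero value for $q_\ell$ are $t_\ell$, $t_0$, and, if $\ell\ge2$, the good $t_{\ell-1}$. The first two are held by the third parties $r_\ell$ and $q_0$, and the last by $r_{\ell-1}$. Hence $\Phi(z_{q_\ell r_{\ell-1}})\to\varphi(x_{\ell-1},0,x_\ell,y)$.

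Each envy in (7) is at most the corresponding value of $\Phi$. Taking the limit gives (6). ∎

### 7.2 Constructing a Gauge

**Lemma 10.** *Statement (b) implies statement (c).*

*Proof.* By (b) and homogeneity, $\varphi(g,0,0,0)\ge g$ and $\varphi(0,c,0,0)\ge c$. Monotonicity then gives
$$\varphi(g,c,G,C)\ge\max\{g,c\}. \tag{8}$$
For $x,y\ge0$, define
$$D(x,y)=\inf\Bigl\{\sum_{\ell=1}^k\bigl(\varphi(x_{\ell-1},0,x_\ell,y)-x_{\ell-1}\bigr)\ :\ k\ge0,\ \ 0=x_0\le\dots\le x_k=x\Bigr\}.$$
Every summand is nonnegative by (8), and $D(0,y)=0$. The function $D$ is homogeneous and nondecreasing in $y$.

It is also nondecreasing in $x$. To see this, let $0<x<x'$ and take a chain ending at $x'$. Replace its first entry that is at least $x$ by $x$, and discard the later entries. The result is a chain ending at $x$ whose sum is no larger.

Inequality (6) gives
$$\varphi(x,y,0,0)\ge x+y-D(x,y). \tag{9}$$
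Appending $G$ to a chain that ends at $g\le G$ gives
$$D(G,y)\le D(g,y)+\varphi(g,0,G,y)-g. \tag{10}$$

Now set
$$\rho(x,y)=\min\{x,\,y,\,D(x,y)\},\qquad \psi(x,y)=x+y-\rho(x,y).$$
We first check that $\psi$ is a gauge. Properties (G1) and (G2) are immediate. The function $\rho$ is nondecreasing in both arguments. For $0<x<x'$, monotonicity, homogeneity, and the bound $\rho(x,y)\le x$ yield
$$\rho(x',y)\le\rho\Bigl(x',\frac{x'}{x}y\Bigr)=\frac{x'}{x}\,\rho(x,y)\le\rho(x,y)+(x'-x).$$
For $x=0$, the same conclusion follows from $\rho(x',y)\le x'$. The argument for the second coordinate is identical. This proves (G3).

It remains to show that $\varphi\ge F_\psi$. By (8) and (9),
$$\varphi(g,c,G,C)\ge\max\{g,\ c,\ g+c-D(g,c)\}=\psi(g,c).$$
For the second term in (2), fix $y\in[0,C]$ and note that $G+\psi(g,y)-\psi(G,y)=g+\rho(G,y)-\rho(g,y)$. By monotonicity of $\varphi$, it suffices to prove
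$$g+\rho(G,y)-\rho(g,y)\le\varphi(g,0,G,y). \tag{11}$$
If $G\le g$, the left-hand side is at most $g$, and (8) applies. If $G>g$, there are three possibilities.

- If $\rho(g,y)=y$, then the left-hand side is again at most $g$, because $\rho(G,y)\le y$.
- If $\rho(g,y)=D(g,y)$, then (11) follows from $\rho(G,y)\le D(G,y)$ and (10).
- If $\rho(g,y)=g$, then the left-hand side equals $\rho(G,y)\le D(G,y)\le\varphi(0,0,G,y)\le\varphi(g,0,G,y)$.

This proves the lemma and completes the proof of Theorem 8. ∎

## 8 Consequences of the Characterization

**Corollary 11.** *The pointwise minimal compatible envy bounds are exactly the functions $F_\psi$, where $\psi$ is a gauge. For distinct gauges $\psi$ and $\chi$, neither of $\psi$-EF and $\chi$-EF implies the other.*

*Proof.* If $F_\chi\le F_\psi$, then the two identities in (3) give $\chi\le\psi$ and $\chi\ge\psi$. So $\chi=\psi$, which proves the second assertion.

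Suppose that $\Phi\le F_\psi$ is compatible. Theorem 8 gives a gauge $\chi$ with $F_\chi\le\Phi\le F_\psi$, and therefore $\Phi=F_\psi$. Conversely, a minimal compatible bound is at least some $F_\psi$, which is compatible by Theorem 1. So it equals $F_\psi$. ∎

The two previously known endpoints are each singled out by one value of the trace.

**Corollary 12.** *Let $\Phi$ be a compatible envy bound with trace $\varphi$.*

*(i) If $\varphi(1,1,0,0)\le1$, then IXEF1 implies $\Phi$-fairness. This applies whenever $\Phi$-fairness implies IEF1 or implies XEF1.*

*(ii) If $\varphi(0,0,1,1)=0$, then EF[1,1] implies $\Phi$-fairness. This applies whenever $\Phi$ depends only on the two compared bundles.*

*Moreover, for every $K\ge1$ there is a four-agent additive instance with no allocation that is IEF1, EF$K$, and fPO.*

*Proof.* Choose a gauge with $F_\psi\le\varphi$. In (i), identity (3) gives $\psi(1,1)\le1$. Monotonicity and homogeneity then force $\psi(x,y)=\max\{x,y\}$, so $F_\psi=H_1$. In (ii), the nonnegative, nondecreasing, homogeneous function $x+y-\psi(x,y)$ vanishes at $(1,1)$ by (3). Hence it vanishes everywhere, and $F_\psi=H_0$.

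The conjunction of IEF1 and EF$K$ has a trace with $\varphi(1,1,0,0)=1$ and $\varphi(0,0,1,1)=0$. This violates (6) for $k=1$ and $x_1=y=1$. The instances used for $k=1$ in Lemma 9 have four agents. ∎

IEF1 and XEF1 are mirror images under the exchange of $(g,G)$ with $(c,C)$. This symmetry does not extend to all compatible bounds.

**Corollary 13.** *For $0<\theta<1$, the bound $H_\theta$ is compatible, but its mirror image*
$$\max\{g,\ c+(1-\theta)g,\ \min\{\theta G,C\}\}$$
*is not.*

*Proof.* The first assertion is Theorem 1 for $\psi_\theta$. For the mirror image, take $k=2$, $x_1=\theta$, and $x_2=y=1$ in (6). The left-hand side is $(2-\theta)+\theta^2+\theta=2+\theta^2$, which is less than the right-hand side, $2+\theta$. ∎

We note two further consequences. Condition (b) of Theorem 8 is linear in $\varphi$, so every convex combination of compatible envy bounds is compatible. Also, each instance in Lemma 9 has at most one item that anyone values negatively. Hence, an envy bound that can be achieved with fPO on all such instances can be achieved with fPO on every additive mixed-manna instance.

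## 9 Conclusion and Future Work

For additive mixed manna and equal entitlements, we have determined which envy bounds can always be achieved together with fPO. The optimal ones are the criteria $\psi$-EF. The IEF1 guarantee of [BV25] follows from one extreme gauge, and EF[1,1] from the other.

Three questions are not settled here. First, Lemma 9 relies on supporting weights, so it does not characterize the bounds compatible with PO. Second, a chain of length $k$ uses $2k+2$ agents, so Theorem 8 does not determine the best bounds for a fixed number of agents. Third, it would be interesting to obtain a corresponding characterization for unequal entitlements.
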